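# Minimax Robust Importance Weighting for Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, the standard robust estimator applies importance weights to the residuals of a regression fit. Its usual guarantee is the product of two learning rates, one for the weights and one for the regression. We determine what should replace this product for general learning models. One estimator, which does not know how well the models fit, attains an explicit rate in which errors interact only at equal model complexity. For deep ReLU networks this rate is minimax up to constants, for all sequences of approximation errors. If the two unknown functions have metric entropy exponents $p\le q$, the canonical rate $n^{-1/2}$ is attained whenever $p<2$. For $p>2$ the optimal rate is $n^{-(p+q)/(pq+2p)}$. The results extend to all twice differentiable integral functionals of the weights and regression functions, and to empirical risk minimization.

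## 1 Introduction

Labelled data often come from one population while conclusions are needed for another. Under *covariate shift* (Shimodaira, 2000), the covariate distribution changes from $P_{tr}$ to $P_{te}$ and the conditional law of the label stays fixed. The test mean of the label can be estimated through the density ratio $\beta=dP_{te}/dP_{tr}$, as in kernel mean matching (KMM; Huang et al., 2007; Yu and Szepesvári, 2012). It can also be estimated through the regression function $g$.

Lam, Li and Prusty (2020) combine the two by applying KMM weights to kernel regression residuals. They close by asking whether the canonical rate can be reached, and what can be proved for other reweighting and regression schemes. We study these questions for general learning models, without assuming linearity, convexity or sparsity.

The standard answer is the *product rule*: the bias is at most the product of the errors in $\beta$ and $g$ (Robins et al., 1994; Chernozhukov et al., 2018). It is optimal when nothing is known beyond the accuracy of two given fits (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Several kinds of structure allow more. Higher-order influence functions exploit linear approximation of Hölder classes (Robins et al., 2017). Balancing is efficient when the regression error lies in a Donsker class (Hirshberg and Wager, 2021). In approximately sparse linear models, one sufficiently sparse function gives the canonical rate (Bradic et al., 2019).

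The closest work is that of Gu et al. (2026) and Gu (2026) on the partially linear model, which we quote from memory. For a generic model of one fixed complexity $k$, they obtain $n^{-1/2}+k/n$ plus a product of approximation errors.

A learner usually has models of many sizes, and we find the minimax rate in that setting. Let $a(k)$ and $b(k)$ be the errors in approximating $g$ and $\beta$ by models of log-cardinality $k$. Up to a logarithm, the rate is

$$n^{-1/2}+\max_{k\le n}\ \min\{a(k),\sqrt{k/n}\}\cdot\min\{b(k),\sqrt{k/n}\}.\tag{1}$$

Formula (4) below removes the logarithm. The product rule maximizes the two factors in (1) separately, and can lose a power of $n$ by doing so. The best single complexity can also lose a power of $n$.

The construction borrows several tools. Prediction errors are decorrelated from candidate weights, as in Kim et al. (2022). The update is a variant of Prod (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Experts that see the forecast are handled by a fixed point (Blum and Mansour, 2007; Chernov et al., 2010). The final average is an online one-step estimator (Luedtke and van der Laan, 2016). The main new step is a decomposition of its bias by complexity.

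Section 2 gives the setting and the rate. Section 3 contains the estimator and the main results. Section 4 treats empirical risk minimization (ERM), and Section 5 compares rates. Proofs are in the Appendix.

## 2 Background and Motivation

We have $n_{tr}$ i.i.d. training pairs $(X_t,Y_t)$ and an independent i.i.d. sample of $n_{te}$ test covariates $X'_t$. Put $n=\min(n_{tr},n_{te})\ge2$, $J=\lceil\log_2n\rceil$, and $O_t=(X_t,Y_t,X'_t)$ for $t\le n$. Unmarked norms and inner products of functions are those of $L^2(P_{tr})$.

**Assumption 1.** The conditional law of $Y\in[0,1]^m$ given $X$ is the same in both populations.

**Assumption 2.** The ratio $\beta=dP_{te}/dP_{tr}$ exists and is at most a known constant $B>1$.

Write $\eta_0=\beta$ and $\eta_i(x)=\mathbb E[Y_i\mid X=x]$ for the label coordinates $1\le i\le m$. Then $\eta$ takes values in $\mathcal Z=[0,B]\times[0,1]^m$. When $m=1$ we write $g=\eta_1$.

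**Assumption 3.** The target is $\nu=\int F(x,\eta(x))\,dP_{tr}(x)$. The known function $F(x,z)$ is measurable in $x$ and twice continuously differentiable in $z\in\mathcal Z$. It and its first two $z$-derivatives are bounded by $M$.

Let $\mathcal E=\{(i,l):\partial_i\partial_lF\not\equiv0\}$. The main example is the *test mean* $\nu=\mathbb E[Y^{te}]$, for which $F=z_0z_1$ and $\mathcal E=\{(0,1),(1,0)\}$. Other examples are $\int g^2dP_{te}$, the $\chi^2$ divergence between the populations, and expected conditional covariances.

**Assumption 4.** We are given nonempty finite sets $\mathcal F_0\subset\mathcal F_1\subset\cdots$ of measurable real functions with $\log|\mathcal F_j|\le A2^j$.

These *models* can be quantized networks, nets of function classes, or any fits trained on independent data. We say that $f$ has *profile* $a=(a_j)_{j\ge0}$, a nonincreasing sequence, if $\min_{f'\in\mathcal F_j}\|f-f'\|\le a_j$ for all $j$. The covariate distributions are unknown and otherwise arbitrary.

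### 2.1 Preliminaries and Existing Approaches

For a $\mathcal Z$-valued function $\hat\eta$ and a bounded function $f$, define the residuals

$$\rho_0(f;\hat\eta,O)=f(X')-\hat\eta_0(X)f(X),\qquad \rho_i(f;\hat\eta,O)=f(X)\,(Y_i-\hat\eta_i(X))\quad(i\ge1).$$

They are linear in $f$, and Assumption 2 gives

$$\mathbb E\rho_i=\langle f,\eta_i-\hat\eta_i\rangle,\qquad \mathbb E\rho_i^2\le4B^2\|f\|^2,\qquad|\rho_i|\le2B\|f\|_\infty.\tag{2}$$

The one-step estimator averages

$$\psi(O;\hat\eta)=F(X,\hat\eta(X))+\sum_{i=0}^m\rho_i\big(\partial_iF(\cdot,\hat\eta(\cdot));\hat\eta,O\big).$$

For the test mean this equals $\hat\beta(X)(Y-\hat g(X))+\hat g(X')$, the form used by Lam, Li and Prusty. By (2),

$$\nu-\mathbb E\psi(O;\hat\eta)=\int R(\hat\eta)\,dP_{tr},\qquad R(z)=F(\eta)-F(z)-\nabla F(z)\cdot(\eta-z),\tag{3}$$

where the argument $x$ is suppressed.

The usual learning rate for a function with profile $a$ is $\delta_n(a)=\min_{j\le J}(a_j^2+2^j/n)^{1/2}$. For the test mean, (3) equals $\langle\beta-\hat\beta,g-\hat g\rangle$. The Cauchy–Schwarz inequality then gives the product rule $\delta_n(a)\delta_n(b)$.

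### 2.2 Motivation

Think of the error of a fit as a sum of orthogonal pieces, where piece $j$ has complexity about $2^j$ and size $u_j$. Two constraints should hold.

**Detection.** A piece much larger than $\sqrt{2^j/n}$ can be found in the data and removed.

**Approximation.** The pieces from $j$ onward are what $\mathcal F_j$ fails to describe, so their combined size is at most $a_j$.

This suggests the set

$$\mathcal U_n(a)=\Big\{u\in[0,\infty)^{\{0,\dots,J\}}:\ u_j^2\le 2^j/n\ \text{ and }\ \sum_{k\ge j}u_k^2\le a_j^2\ \text{ for all } j\le J\Big\}.$$

If pieces of different complexity do not interact, the bias should be at most

$$\Psi_n(a,b)=\max\Big\{\sum_{j=0}^Ju_jv_j:\ u\in\mathcal U_n(a),\ v\in\mathcal U_n(b)\Big\}.\tag{4}$$

Every $u\in\mathcal U_n(a)$ has Euclidean norm at most $\delta_n(a)$. Hence $\Psi_n(a,b)\le\delta_n(a)\delta_n(b)$. Vectors with one nonzero entry give the first inequality below, and termwise bounds give the second:

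$$\max_{j\le J}t_j\le\Psi_n(a,b)\le\sum_{j\le J}t_j,\qquad t_j=\min\{a_j,\sqrt{2^j/n}\}\min\{b_j,\sqrt{2^j/n}\}.\tag{5}$$

## 3 Multiscale Robust Estimator

The estimator maintains a forecast of $\eta$ that no simple correction can improve much. Let $[\,\cdot\,]_i$ denote clipping to the $i$th side of $\mathcal Z$.

**Correctors.** A corrector is a map $h(x,z)\in\mathcal Z$ that revises the forecast $z$ at the covariate $x$. Start with $h_{-1}(x,z)=z$ and the feature list $\varphi_{-1}=(z_0,\dots,z_m)$. For $k=0,1,\dots,j$, do the following.

1. Choose $f_{k,0},\dots,f_{k,m}\in\mathcal F_k$.
2. Form $\varphi_k$ by appending to $\varphi_{k-1}$ the functions $[f_{k,i}(x)]_i$ and $\partial_iF(x,h_{k-1}(x,z))$, for $0\le i\le m$.
3. Choose vectors $c_{k,i}$ with entries in $n^{-2}\mathbb Z\cap[-Bn,Bn]$, and set $h_{k,i}=[c_{k,i}\cdot\varphi_k]_i$.

Let $\mathcal C_j$ be the finite set of maps $h_j$ obtained in this way.

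**Forecasts.** For each coordinate $i$ we keep a weight vector $w_{t,i}$ on $\bigcup_{j\le J}\mathcal C_j$. Initially it is the average of the uniform distributions on $\mathcal C_0,\dots,\mathcal C_J$. At time $t$, let $\hat\eta_t(x)$ be a solution $z\in\mathcal Z$ of

$$z_i=\sum_hw_{t,i}(h)\,h_i(x,z),\qquad0\le i\le m.\tag{6}$$

After seeing $O_t$, update with $\lambda=1/(16B^2)$:

$$w_{t+1,i}(h)=w_{t,i}(h)\Big\{1+\lambda\rho_i\big(h_i(\cdot,\hat\eta_t(\cdot))-\hat\eta_{t,i};\hat\eta_t,O_t\big)\Big\}.\tag{7}$$

The weights stay positive by (2). They keep total mass one by (6) and the linearity of $\rho_i$. Brouwer's theorem therefore solves (6) at every step. We take the lexicographically smallest solution, which is a measurable choice.

**Estimator.** Finally, set

$$V=\frac1n\sum_{t=1}^n\psi(O_t;\hat\eta_t).\tag{8}$$

The construction uses $F$, $B$ and the models. It does not use the profiles.

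**Theorem 1.** *Under Assumptions 1–4, if each $\eta_i$ has profile $a^{(i)}$, then*

$$\mathbb E|V-\nu|\le C\,r_n,\qquad r_n=n^{-1/2}+\sum_{(i,l)\in\mathcal E}\Psi_n(a^{(i)},a^{(l)}),$$

*where $C$ depends only on $A,B,M,m$.*

For the converse, let $\mathcal N_j$ be the functions on $[0,1]$ computed by ReLU networks of width at most 12 and depth at most $L2^j$, with weights and biases in $\frac12\mathbb Z\cap[-4,4]$. These sets satisfy Assumption 4 with $A=O(L)$.

**Theorem 2.** *Suppose $F$ does not depend on $x$ and $\mathcal E\neq\emptyset$. Take $\mathcal F_j=\mathcal N_j$, where $L$ is a sufficiently large constant depending on $F$ and $B$. Let $n_{tr}=n_{te}=n$. For arbitrary profiles $a^{(0)},\dots,a^{(m)}$,*

$$\inf_{\hat\nu}\sup\mathbb E|\hat\nu-\nu|\ge c\,r_n.$$

*The supremum is over all distributions satisfying Assumptions 1–2 with these profiles. The constant $c>0$ depends only on $F$ and $B$.*

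Thus $r_n$ is the minimax rate for these classes, and adapting to the profiles costs only a constant.

Say that a class has *entropy exponent* $p$ if its log covering number in the supremum norm is $O(\epsilon^{-p})$. Exponent $\infty$ means no restriction.

**Corollary 1.** *Consider the test mean. Suppose $g$ and $\beta$ lie in known classes whose entropy exponents, in either order, are $p\le q\le\infty$, with $0<p<\infty$. With nets of these classes as models, $\mathbb E|V-\nu|$ is at most a constant times*

$$\begin{cases}n^{-1/2},&p<2\ \text{ or }\ p=q=2,\\ n^{-1/2}\log n,&p=2<q,\\ n^{-(p+q)/(pq+2p)},&p>2.\end{cases}$$

*For $q=\infty$ the last rate is $n^{-1/p}$. For every such $(p,q)$ there are classes on which no estimator improves this order when $n_{tr}=n_{te}$.*

Three consequences deserve comment.

First, the canonical rate needs only one of the two functions to have exponent below 2, and it may be either one. The product rule needs $pq\le4$.

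Second, the product rule is suboptimal by a power of $n$ whenever $pq>4$ and $p\ne q$. This is consistent with the structure-agnostic lower bounds. Those correspond to constant profiles $a_j\equiv a\le1$ and $b_j\equiv b\le1$, for which $\Psi_n=ab$.

Third, the target affects the rate only through the zero pattern of the Hessian of $F$.

The next two results concern inference and large test samples.

**Proposition 1.** *In Theorem 1, fix the distribution and the models. Suppose every profile tends to zero and $\Psi_n(a^{(i)},a^{(l)})=o(n^{-1/2})$ for $(i,l)\in\mathcal E$. Then*

$$V=\frac1n\sum_{t=1}^n\psi(O_t;\eta)+o_P(n^{-1/2}).$$

*Hence $\sqrt n(V-\nu)$ converges in law to $N(0,\operatorname{Var}\psi(O;\eta))$. The sample variance of the summands in (8) is consistent for this variance.*

For the test mean with equal sample sizes, $\psi(O;\eta)-\nu$ is the usual efficient influence function. In Corollary 1 the hypotheses hold whenever $p<2$ and $q<\infty$.

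**Proposition 2.** *For the test mean with $B\ge2$ and $n_{tr}=n$, the lower bound of Theorem 2 holds even if $P_{te}$ is known. Thus $r_n$ is the minimax rate for every $n_{te}\ge n_{tr}$.*

## 4 Empirical Risk Minimization

Let $\mathcal D$ be a finite set of decisions with test risks $\nu(\theta)=\int F_\theta(x,\eta(x))\,dP_{tr}$. Suppose every $F_\theta$ satisfies Assumption 3 with the same $M$, and let $\mathcal E$ be the union of their Hessian patterns.

**Least squares regression.** For bounded predictors $f_\theta$, take $F_\theta=z_0(f_\theta^2-2z_1f_\theta)$. This gives the test risk up to a term that does not involve $\theta$.

**Classification.** Encode the label as an indicator vector. For any bounded loss $\ell$, take $F_\theta=z_0\sum_{i\ge1}z_i\,\ell(x,i;\theta)$.

Enlarge $\mathcal C_j$ to contain the correctors built from each $F_\theta$, and run (6)–(7) once. Define $V(\theta)$ by (8) with $F_\theta$ in place of $F$. Let $\hat\theta$ minimize $V(\theta)$.

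**Theorem 3.** *Under the assumptions of Theorem 1,*

$$\mathbb E\,\nu(\hat\theta)-\min_\theta\nu(\theta)\le2\,\mathbb E\max_\theta|V(\theta)-\nu(\theta)|\le C\Big(\sqrt{\frac{\log|\mathcal D|}n}+r_n\Big).$$

*In the setting of Proposition 2 with binary labels, every rule for choosing between the two constant classifiers has worst-case expected excess zero-one risk at least $c\,r_n$.*

The first term is the usual ERM bound without shift. The additional term $r_n$ does not grow with $\mathcal D$, and it is already necessary for two decisions.

## 5 Comparison of Rates

Table 1 lists the exponent $s$ in the guarantee $n^{-s}$ for the test mean. The product rule gives $\frac1{p+2}+\frac1{q+2}$. Optimizing a single-complexity bound $k/n+a(k)b(k)$ over $k$ gives $\frac{p+q}{pq+p+q}$. Using only the simpler class gives $1/p$. All exponents are capped at $1/2$.

**Table 1.** Rate exponents; larger is better.

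| $(p,q)$ | Product rule | Single complexity | One class | Minimax |
|---|---|---|---|---|
| $(3/2,\,8)$ | 0.386 | 0.442 | 0.500 | **0.500** |
| $(3,\,12)$ | 0.271 | 0.294 | 0.333 | **0.357** |
| $(4,\,4)$ | 0.333 | 0.333 | 0.250 | **0.333** |
| $(4,\,\infty)$ | 0.167 | 0.200 | 0.250 | **0.250** |

Throughout the region $2<p<q<\infty$, the minimax exponent is strictly larger than the other three.

## 6 Conclusion

For general learning models, the error of optimal robust reweighting is governed by $\Psi_n$. One estimator attains this rate for all profiles and supports both inference and ERM.

Three limitations remain. The estimator sums over exponentially many correctors, and we do not provide an efficient implementation. The dependence on $B$ is not optimized. Finally, the lower bounds concern network classes and the worst case over classes of given entropy. Particular classes, such as Hölder balls, can allow faster rates.

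## 7 Appendix

For the upper bounds we work in the setting of Section 4. Theorem 1 is the case $|\mathcal D|=1$. There, $C$ denotes a constant depending only on $A,B,M,m$, and $\tau=\log|\mathcal D|+J^3$. In the lower bounds, constants depend only on $F$ and $B$.

### 7.1 Preliminaries

Fix a coordinate $i$. Define the matching loss of the clipping map (Auer et al., 1995) by

$$\Gamma(v)=\int_0^v[s]_i\,ds,\qquad H(v,s)=\Gamma(v)-\Gamma(s)-[s]_i(v-s).$$

Since $\Gamma$ is convex with a 1-Lipschitz derivative,

$$H(v,s)\ge\tfrac12([v]_i-[s]_i)^2.\tag{9}$$

Equality holds when $v$ and $s$ both lie in the $i$th side of $\mathcal Z$.

The lower bounds use a Cantor encoding, as in Siegelmann and Sontag (1995). Identify digits $\omega_0,\omega_1,\ldots\in\{0,1\}$ with the point $x=\sum_{k\ge0}3\omega_k4^{-k-1}$.

Call $j$ *active* if $2^j\ge\sqrt n$ and $j\le J$. For active $j$, let $T_j$ be a nonempty subset of $\{2^j,\dots,2^{j+1}-1\}$, and put

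$$\phi_j(x)=\prod_{k\in T_j}(-1)^{\omega_k}.$$

If $\omega_1,\omega_2,\dots$ are independent fair bits, the $\phi_j$ are independent uniform signs. Given a second choice $T'$, the signs $\phi_j$ together with those $\phi'_j$ for which $T'_j\ne T_j$ are still jointly independent.

**Lemma 1.** *Fix dyadic rationals $s,s'$. Let $e$ and the $e_k$ be multiples of $2^{-J}$ with $|e|+\sum|e_k|\le1$. If $L$ is large enough in terms of $s,s'$ and $2^j\ge\sqrt n$, then some member of $\mathcal N_j$ agrees on the Cantor set with*

$$s+s'\omega_0+(1-\omega_0)\Big(e+\sum_{\text{active }k<j}e_k\phi_k\Big).$$

*Any fixed affine function of finitely many digits with dyadic coefficients is likewise represented in $\mathcal N_0$ for large $L$.*

*Proof.* A layer of width 12 stores six real registers through their positive and negative parts. One layer can replace a register by an affine combination of registers with allowed coefficients, or by the positive part of such a combination.

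Use the registers for the input, $\omega_0$, the current digit, a parity, a scratch value and a running sum. Each of the following operations takes a bounded number of layers.

- The leading digit is $\omega=(2x-\frac12)_+-(2x-\frac32)_+$, and replacing $x$ by $4x-3\omega$ shifts the digits.
- A parity $\pi\in\{0,1\}$ is updated by $\pi\mapsto|\pi-\omega|$.
- For $|y|\le1$, $(1-\omega_0)y=(y-\omega_0)_+-(-y-\omega_0)_+$.

Multiplication by a fixed dyadic rational also takes a bounded number of layers. Adding $e$ or $e_k\phi_k$ takes $O(J)$ layers by repeated halving. The total depth is $O(2^j+J^2)=O(2^j)$. ∎

The next lemma is the standard second moment argument (Ingster and Suslina, 2003).

**Lemma 2.** *For $\sigma=\pm1$, let $\Lambda_{\sigma,T}$ be likelihood ratios of one observation with respect to a common law. Suppose the target equals $\nu_\sigma$ under every $(\sigma,T)$, and that under the common law*

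$$\mathbb E[\Lambda_{\sigma,T}\Lambda_{\sigma,T'}]\le\exp\Big(\frac4{n^2}+\frac1{2n}\sum_{j:T_j=T_j'}2^j\Big).\tag{10}$$

*Then, for $n$ above an absolute constant, every test of $\sigma$ from $n$ observations has worst-case error probability at least $1/4$. Every estimator has worst-case risk at least $|\nu_+-\nu_-|/8$.*

*Proof.* Draw the $T_j$ independently and uniformly. For either sign, the mixture of the $n$-fold products satisfies

$$1+\chi^2=\mathbb E_{T,T'}\big(\mathbb E[\Lambda_{\sigma,T}\Lambda_{\sigma,T'}]\big)^n\le e^{4/n}\prod_{j\text{ active}}\Big(1+\frac{e^{2^j/2}}{2^{2^j}-1}\Big).$$

The right side tends to 1, because $e^{1/2}<2$ and $2^j\ge\sqrt n$. So the two mixtures are eventually within $1/2$ in total variation, which proves the first claim. Rounding an estimator to the nearer of $\nu_\pm$ proves the second. ∎

### 7.2 Learning Theory Estimates

Let $\mu$ be the product of the uniform law on $\{1,\dots,n\}$ and $P_{tr}$. Given the data, regard $\hat\eta$ as the function $(t,x)\mapsto\hat\eta_t(x)$. Regard each corrector or feature $h$ as the function $(t,x)\mapsto h(x,\hat\eta_t(x))$.

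**Lemma 3.** *With probability at least $1-(m+1)/n$, for all $i$, all $j\le J$ and all $h\in\mathcal C_j$,*

$$\|\eta_i-\hat\eta_i\|_\mu^2-\|\eta_i-h_i\|_\mu^2\le C(2^j+\tau)/n.\tag{11}$$

*Proof.* Fix $i$ and $h$. Put $f_t=h_i(\cdot,\hat\eta_t(\cdot))-\hat\eta_{t,i}$ and $\xi_t=\lambda\rho_i(f_t;\hat\eta_t,O_t)$. Let

$$D_t=2\langle f_t,\eta_i-\hat\eta_{t,i}\rangle-\|f_t\|^2.$$

The left side of (11) is $n^{-1}\sum_tD_t$.

By (2), $|\xi_t|\le1/8$, so $(1+\xi_t)^{-1}\le1-\xi_t+2\xi_t^2$. The functions $f_t$ and $\hat\eta_t$ depend only on the past. Using (2) again and $8B^2\lambda^2=\lambda/2$,

$$\mathbb E\big[(1+\xi_t)^{-1}\mid O_1,\dots,O_{t-1}\big]\le1-\tfrac\lambda2D_t\le e^{-\lambda D_t/2}.$$

Hence $\mathbb E\prod_te^{\lambda D_t/2}(1+\xi_t)^{-1}\le1$.

Write $w=w_{1,i}(h)$. Since $w\prod_t(1+\xi_t)=w_{n+1,i}(h)\le1$, we obtain $\mathbb E\exp(\frac\lambda2\sum_tD_t)\le1/w$. By Markov's inequality,

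$$\mathbb P\Big(\tfrac\lambda2\sum_tD_t>\log(n/w^2)\Big)\le w/n.$$

Summing over $h$ and $i$ gives the stated probability.

A member of $\mathcal C_j$ is specified by $\theta$, by $m+1$ functions from each $\mathcal F_k$ with $k\le j$, and by at most $CJ^2$ coefficients. Each coefficient lies in a grid of at most $2Bn^3+1$ points. Thus $\log(1/w)\le\log((J+1)|\mathcal C_j|)\le C(2^j+\tau)$. ∎

The following lemma is the decomposition by complexity.

**Lemma 4.** *On the event of Lemma 3, for each $F=F_\theta$, the remainder in (3) satisfies*

$$\Big|\int R(\hat\eta)\,d\mu\Big|\le C\sum_{(i,l)\in\mathcal E}\Psi_n(a^{(i)},a^{(l)})+\frac{C\tau}n.$$

*Moreover, $\|\eta_i-\hat\eta_i\|^2_\mu\le C\{\delta_n(a^{(i)})^2+\tau/n\}$.*

*Proof.* Both claims are trivial if $\tau>n$, so assume $\tau\le n$. The argument is deterministic, and all norms are in $L^2(\mu)$.

*Step 1: a chain of correctors.* We construct $h_0,\dots,h_J$ as in Section 3, starting from $h_{-1}=\hat\eta$. At stage $k$, let $f_{k,i}$ be a best approximation to $\eta_i$ in $\mathcal F_k$. Let $\tilde c_{k,i}$ minimize, over all real vectors $c$,

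$$\mathcal L_{k,i}(c)=\int H(c\cdot\varphi_k,\eta_i)\,d\mu+\frac{|c|^2}{2n^2}.$$

Write $\ell_{k,i}$ for the minimum and $\tilde h_{k,i}=[\tilde c_{k,i}\cdot\varphi_k]_i$.

Comparison with $c=0$ gives $|\tilde c_{k,i}|\le Bn$. Round its entries toward zero to the grid. This defines $c_{k,i}$, and hence $h_k\in\mathcal C_k$. Later features are built from this rounded $h_k$, so rounding errors do not compound.

There are at most $CJ$ features, each bounded by $C$. Hence $\|h_{k,i}-\tilde h_{k,i}\|_\infty\le C/n$. The first-order condition is $\int(\eta_i-\tilde h_{k,i})\varphi_k\,d\mu=\tilde c_{k,i}/n^2$. Therefore

$$|\langle\eta_i-h_{k,i},f\rangle|\le C/n\quad\text{for every entry } f\text{ of }\varphi_k.\tag{12}$$

Complete the chain by setting

$$\tilde h_{-1}=\hat\eta,\qquad h_{J+1}=\tilde h_{J+1}=\eta,\qquad \ell_{-1,i}=\tfrac12\|\eta_i-\hat\eta_i\|^2+\tfrac1{2n^2},\qquad\ell_{J+1,i}=0.$$

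Here $\ell_{-1,i}$ is the value of $\mathcal L_{0,i}$ at the unit vector that selects the feature $z_i$.

*Step 2: sizes of the increments.* The feature lists are nested, so $\ell_{k,i}$ is nonincreasing in $k$. For $-1\le k\le J$ put

$$d_{k,i}=\sqrt{2(\ell_{k,i}-\ell_{k+1,i})},\qquad\Delta_k=h_{k+1}-h_k.$$

The gradient of $\mathcal L_{k+1,i}$ vanishes at its minimizer. So for $k<J$ and every $c$,

$$\mathcal L_{k+1,i}(c)-\ell_{k+1,i}\ge\int H(c\cdot\varphi_{k+1},\,\tilde c_{k+1,i}\cdot\varphi_{k+1})\,d\mu.$$

Take $c$ to be $\tilde c_{k,i}$ padded with zeros, or the unit vector above if $k=-1$. Then (9) gives $\|\tilde h_{k+1,i}-\tilde h_{k,i}\|\le d_{k,i}$. For $k=J$ this inequality follows directly from (9). Consequently

$$\|\Delta_{k,i}\|\le d_{k,i}+C/n.\tag{13}$$

Selecting the single feature $[f_{j,i}]_i$ gives the approximation constraint

$$\sum_{k\ge j}d_{k,i}^2=2\ell_{j,i}\le(a^{(i)}_j)^2+n^{-2},\qquad0\le j\le J.\tag{14}$$

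By (9), $2\ell_{j,i}\ge\|\eta_i-h_{j,i}\|^2-C/n$. Combining this with (11) gives the detection constraint

$$\sum_{k<j}d_{k,i}^2=2\ell_{-1,i}-2\ell_{j,i}\le C(2^j+\tau)/n,\qquad0\le j\le J+1.\tag{15}$$

The case $j=J+1$ holds because $\ell_{-1,i}\le C$ and $2^J\ge n$. Adding (14) and (15) proves the second claim of the lemma.

*Step 3: telescoping the remainder.* We have $R(h_{J+1})=0$ and

$$R(h_k)-R(h_{k+1})=\big\{F(h_{k+1})-F(h_k)-\nabla F(h_k)\cdot\Delta_k\big\}+\big(\nabla F(h_{k+1})-\nabla F(h_k)\big)\cdot(\eta-h_{k+1}).$$

By Taylor's theorem, the term in braces is at most $M\sum_{(i,l)\in\mathcal E}|\Delta_{k,i}||\Delta_{k,l}|$ in absolute value.

The last term vanishes for $k=J$. For $k<J$, write

$$\eta-h_{k+1}=\Delta_{k+1}+(\eta-h_{k+2}).$$

The second summand is zero if $k=J-1$. Otherwise the coordinates of $\nabla F(h_k)$ and $\nabla F(h_{k+1})$ are entries of $\varphi_{k+2}$. By (12), that summand then contributes at most $C/n$ to the integral.

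For the first summand, use

$$|\partial_iF(h_{k+1})-\partial_iF(h_k)|\le M\sum_{l:(i,l)\in\mathcal E}|\Delta_{k,l}|.$$

Put $u_{k,i}=(d_{k,i}-1/n)_+$ and $u_{J+1,i}=0$. Summing over $k$ and applying Cauchy–Schwarz and (13), we obtain

$$\Big|\int R(\hat\eta)\,d\mu\Big|\le C\sum_{(i,l)\in\mathcal E}\ \sum_{k=-1}^Ju_{k,l}\,(u_{k,i}+u_{k+1,i})+\frac{CJ}n.\tag{16}$$

*Step 4: comparison with $\Psi_n$.* Let $j_0\le J$ be the least integer with $2^{j_0}\ge\tau$. By Cauchy–Schwarz and (15) at $j_0+1$, the terms of (16) with $k<j_0$ total at most $C\tau/n$.

For $k\ge j_0$, (15) gives $u_{k,i}^2\le C2^k/n$. For $0\le j\le J$, (14) gives

$$\sum_{k\ge j}u_{k,i}^2\le\sum_{k\ge j}(d_{k,i}^2-n^{-2})_+\le\Big(\sum_{k\ge j}d_{k,i}^2-n^{-2}\Big)_+\le(a_j^{(i)})^2.$$

So both $(u_{k,i}\mathbf 1_{k\ge j_0})_{k=0}^J$ and $(u_{k+1,i}\mathbf 1_{k\ge j_0})_{k=0}^J$ lie in $C\,\mathcal U_n(a^{(i)})$. Definition (4) now bounds the remaining terms of (16). ∎

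### 7.3 Main Proofs

**Proof of Theorem 1 and the upper bound in Theorem 3.** By (3), $V(\theta)-\nu(\theta)+\int R(\hat\eta)\,d\mu$ is an average of $n$ bounded martingale differences. The Azuma–Hoeffding inequality bounds the expected maximum of its absolute value over $\theta$ by $C\sqrt{\log(2|\mathcal D|)/n}$.

Lemma 4 bounds the remainder on the event of Lemma 3. The remainder is always bounded, so the complementary event contributes at most $C/n$.

If $\log|\mathcal D|\le n$, then $\tau/n\le C\sqrt{\log(2|\mathcal D|)/n}$. Otherwise the claimed bound is trivial. Finally, the excess risk of $\hat\theta$ is at most twice the uniform error. ∎

**Proof of Theorem 2.** We treat the terms of $r_n$ separately.

*The term $n^{-1/2}$.* Since $F$ is not affine, the functions $1,z_0,F$ are linearly independent on some finite set of interior dyadic points $z^{(1)},\dots,z^{(K)}$. Enlarge this set to include points with $z_0<1$ and with $z_0>1$.

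Choose a positive probability vector $\pi$ with $\sum_k\pi_kz_0^{(k)}=1$. Choose a vector $e$ with

$$\sum_ke_k=\sum_ke_kz_0^{(k)}=0,\qquad\sum_ke_kF(z^{(k)})\ne0.$$

Let $P_{tr}$ put mass $\pi_k\pm\epsilon e_k/\sqrt n$ at the point whose only nonzero digit is $\omega_k$. Let $\eta=\sum_k\omega_kz^{(k)}$, and use the same conditional label law for both signs.

By Lemma 1 all approximation errors are zero. The two samples have Kullback–Leibler divergence $O(\epsilon^2)$, while the targets differ by order $\epsilon/\sqrt n$. For a small constant $\epsilon$, Le Cam's two-point bound gives $cn^{-1/2}$.

*The term $\Psi_n$.* Fix $(i,l)\in\mathcal E$, possibly with $i=l$. Choose an interior dyadic point $z^*$ near which $\partial_i\partial_lF$ has constant sign and absolute value at least $c_0>0$.

Take maximizers in (4) for $(a^{(i)},a^{(l)})$ and multiply them by a small constant $\kappa$. Round their entries down to multiples of $2^{-J}$, and set the inactive entries to zero. The resulting vectors $u,v$ satisfy

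$$u\in\kappa\,\mathcal U_n(a^{(i)}),\quad v\in\kappa\,\mathcal U_n(a^{(l)}),\quad\sum_ju_j,\ \sum_jv_j\le5\kappa,\quad\sum_ju_jv_j\ge\kappa^2\Psi_n-Cn^{-1/2}.\tag{17}$$

Choose a dyadic $\beta'\in(0,B)$ and $\pi\in(0,1)$ with $\pi z_0^*+(1-\pi)\beta'=1$. Under $P_{tr}$ let the digits be independent, with $P_{tr}(\omega_0=0)=\pi$ and all other digits fair.

Let $\eta^*$ equal $z^*$ on $\{\omega_0=0\}$ and $(\beta',z_1^*,\dots,z_m^*)$ elsewhere. With $\mathbf e_i$ the coordinate vectors, set

$$\eta=\eta^*+\zeta,\qquad\zeta=(1-\omega_0)\sum_j\phi_j\,(\sigma u_j\mathbf e_i+v_j\mathbf e_l).$$

Let $dP_{te}=\eta_0\,dP_{tr}$. Relative to independent Bernoulli$(z_k^*)$ labels, give $Y$ the conditional density

$$1+\sum_{k\ge1}\zeta_k(x)\frac{y_k-z_k^*}{z_k^*(1-z_k^*)}.$$

For small $\kappa$ these are valid distributions, and their density ratio and regression functions are given by $\eta$.

To check the profiles at level $j$, drop from $\zeta$ all terms of index at least $j$. By Lemma 1, each coordinate of the resulting function is represented in $\mathcal N_j$. By orthogonality and (17), the error in coordinate $k$ is at most $2\kappa a_j^{(k)}$.

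The target $\nu_\sigma$ does not depend on $T$. To compare $\nu_+$ and $\nu_-$, change the sign in front of $u_j$ one index at a time. Conditionally on $\omega_0=0$ and on the signs other than $\phi_j$, the expectation of $F$ changes by

$$\frac12\int_{-u_j}^{u_j}\int_{-v_j}^{v_j}\partial_i\partial_lF(z+s\mathbf e_i+s'\mathbf e_l)\,ds'\,ds$$

for some $z$ within $10\kappa$ of $z^*$. For small $\kappa$ these changes have the same sign. Hence

$$|\nu_+-\nu_-|\ge2\pi c_0\sum_ju_jv_j.$$

Take likelihood ratios with respect to the law with $\zeta=0$. For $T,T'$ and a common $\sigma$,

$$\mathbb E[\Lambda_{\sigma,T}\Lambda_{\sigma,T'}]=\Big(1+\sum_{k\ge1}\frac{\langle\zeta_k,\zeta_k'\rangle}{z_k^*(1-z_k^*)}\Big)\Big(1+\frac{\langle\zeta_0,\zeta_0'\rangle}{z_0^*}\Big)\le\exp\Big(C\sum_{j:T_j=T_j'}(u_j+v_j)^2\Big).$$

Since $u_j,v_j\le\kappa\sqrt{2^j/n}$, condition (10) holds for small $\kappa$. Lemma 2 and (17) give the lower bound $c\Psi_n-Cn^{-1/2}$ for large $n$.

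A suitable convex combination of these finitely many bounds and the bound $cn^{-1/2}$ proves the theorem. For bounded $n$ the bound $cn^{-1/2}$ suffices, since $\Psi_n\le4$. ∎

**Proof of Corollary 1.** Let $\mathcal F_j$ contain the zero function and, for each $k\le j$, nets of the two classes at radii $2^{-k/p}$ and $2^{-k/q}$. If $q=\infty$, omit the second net. Assumption 4 holds, and the profiles are of order $a_j=2^{-j/p}$ and $b_j=2^{-j/q}$.

Write $k=2^j$, $k_p=n^{p/(p+2)}$ and $k_q=n^{q/(q+2)}$, with $k_\infty=n$. The terms in (5) satisfy

$$t_j\asymp\begin{cases}k/n,&k\le k_p,\\ k^{1/2-1/p}\,n^{-1/2},&k_p\le k\le k_q,\\ k^{-1/p-1/q},&k\ge k_q.\end{cases}$$

Summing geometric series gives the following.

- If $p<2$, then $\Psi_n\asymp n^{-2/(p+2)}=o(n^{-1/2})$.
- If $p=q=2$, then $\Psi_n\asymp n^{-1/2}$.
- If $p>2$, then $\Psi_n\asymp k_q^{-1/p-1/q}=n^{-(p+q)/(pq+2p)}$.

If $p=2<q$, then $\sum_jt_j\asymp n^{-1/2}\log n$. This order is attained in (4) by taking $u_j=\frac12 2^{-j/2}$ and $v_j=\frac12\sqrt{2^j/n}$ for $k_p\le2^j\le k_q$, and zero elsewhere. Theorem 1 now gives the upper bounds.

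For the lower bounds, take the functions on the Cantor set that are within $K2^{-j/p}$ of $\mathcal N_j$ in supremum norm for every $j$. This class has entropy exponent $p$. Define the second class in the same way if $q<\infty$.

In the proof of Theorem 2, truncation at level $j$ has supremum error at most $\sum_{k\ge j}2^{-k/p}=O(2^{-j/p})$, and likewise for finite $q$. So for large $K$ these classes contain all the instances used there. ∎

**Proof of Proposition 1.** Assumptions 2 and 3 give

$$\mathbb E\big[(\psi(O_t;\hat\eta_t)-\psi(O_t;\eta))^2\mid O_1,\dots,O_{t-1}\big]\le C\sum_i\|\hat\eta_{t,i}-\eta_i\|^2.\tag{18}$$

The profiles tend to zero, so $\delta_n(a^{(i)})\to0$. By Lemmas 3 and 4, the average over $t$ of the right side of (18) tends to zero in expectation.

Now $V-n^{-1}\sum_t\psi(O_t;\eta)$ equals $-\int R(\hat\eta)\,d\mu$ plus an average of martingale differences. That average has variance $o(1/n)$ by (18). The remainder is $o_P(n^{-1/2})$ by Lemma 4. This proves the expansion.

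The central limit theorem gives the limit law. The law of large numbers and (18) give consistency of the sample variance. ∎

**Proof of Proposition 2 and the lower bound in Theorem 3.** Use Bernoulli labels throughout.

For the term $n^{-1/2}$, let both covariate laws be the point mass at $1/(10\sqrt n)$. Take $g(x)=\frac12\pm x$ and apply the two-point bound.

For the term $\Psi_n$, take $u,v$ as in (17), with $u$ belonging to the profile of $g$ and $v$ to that of $\beta$. With expectations over uniform signs, put

$$G=\sum_ju_j\phi_j,\qquad S=\sum_jv_j\phi_j,\qquad\gamma=\mathbb E\frac1{1+S},\qquad s^*=-\frac1\gamma\,\mathbb E\frac G{1+S}.$$

For small $\kappa$ we have $|S|\le1/2$. By symmetry, $\gamma=\mathbb E(1-S^2)^{-1}\in[1,4/3]$. Averaging over $\phi_j$ first shows that $-\mathbb E[\phi_j/(1+S)]\in[4v_j/9,\,4v_j]$. Therefore

$$\tfrac13\sum_ju_jv_j\le s^*\le4\sum_ju_jv_j.$$

Let $s$ be $s^*$ rounded down to a multiple of $2^{-J}$.

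Under $P_{te}$, let the digits be independent and fair, except that $P_{te}(\omega_0=1)=\alpha$, where $\alpha=(\gamma-1)/(\gamma-\frac12)\le2/5$. This law does not depend on $(\sigma,T)$. Set

$$\beta=1+\omega_0+(1-\omega_0)S,\qquad g=\tfrac12+\sigma(1-\omega_0)(G+s),\qquad dP_{tr}=dP_{te}/\beta.$$

The choice of $\alpha$ makes $P_{tr}$ a probability measure. The target is $\nu_\sigma=\frac12+\sigma(1-\alpha)s$.

The profiles are checked by truncation as before, using $P_{tr}\le2P_{te}$. At levels with $2^j<\sqrt n$ we also drop $s$. This is allowed because $s\le4|u||v|\le|u|$ for small $\kappa$.

Take as reference the law with $\omega_0\sim\text{Bernoulli}(\alpha/2)$ and with the other digits and the label fair and independent. The likelihood ratio is 1 on $\{\omega_0=1\}$. Elsewhere it is $f_1+(2Y-1)f_2$, where

$$f_1=\frac1{\gamma(1+S)},\qquad f_2=2\sigma(G+s)f_1.$$

Over uniform signs, $\mathbb Ef_1=1$ and $|\mathbb Ef_2|=2|s-s^*|\le2/n$. Flipping $\phi_j$ changes either function by at most $C(u_j+v_j)$.

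Let $\mathcal J=\{j:T_j=T'_j\}$. Given the signs indexed by $\mathcal J$, the vectors $\phi$ and $\phi'$ are independent and identically distributed. For $k=1,2$, the Efron–Stein inequality therefore gives

$$\mathbb E[f_k(\phi)f_k(\phi')]=(\mathbb Ef_k)^2+\operatorname{Var}\big(\mathbb E[f_k\mid\phi_{\mathcal J}]\big)\le(\mathbb Ef_k)^2+C\sum_{j\in\mathcal J}(u_j+v_j)^2.$$

So (10) holds for small $\kappa$. Lemma 2 and (17) then prove Proposition 2, exactly as in Theorem 2.

In both constructions $\nu_+$ and $\nu_-$ are symmetric about $1/2$. Choosing a constant classifier is therefore a test of $\sigma$, and the wrong choice has excess risk $|\nu_+-\nu_-|$. This proves the lower bound in Theorem 3. ∎
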